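# Limits of grouping equal-size jobs in a bilevel optimistic scheduling problem on parallel machines

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the optimistic bilevel problem of Schau et al. (2026a), in which a leader selects jobs to minimize the weighted number of tardy jobs and a follower schedules them on $m$ uniform machines to minimize the total completion time. The follower's problem is polynomial when all jobs have the same size. We determine how far this extends to $c$ distinct processing times and $s$ distinct speeds.

The follower's problem has a MIP formulation with $K=s2^c$ integer variables. We prove, with no complexity assumption, that this is optimal up to a logarithmic factor among formulations whose constraints do not depend on the weights. For all $s\ge1$ and $c\ge2$, there are instances with $K^{O(1)}$ jobs on which every such formulation has either $\Omega(K/\log K)$ integer variables or $2^{\Omega(K)}$ constraints.

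We also show that the follower's problem is strongly $\mathcal{NP}$-hard with processing times 1 and 2, when speeds are arbitrary and due dates are rational. It remains so with two speeds, given in the input, and $c\le\log_2m+2$. Finally, the bilevel problem is W[1]-hard with respect to $c$ on a single machine, although the follower's problem is fixed-parameter tractable with respect to $s+c$.

## 1. Introduction

In a bilevel scheduling problem, a schedule results from the successive decisions of two agents. The leader moves first. The follower then completes the schedule so as to optimize its own criterion and, in the optimistic setting, breaks ties in the leader's favor. This tie-breaking can be hard even when the follower's criterion is easy. Exact methods must therefore rely on structure in the data, such as a small number $c$ of distinct processing times.

Complexity results in bilevel scheduling were obtained by Kis and Kovács (2012) and by T'kindt et al. (2024). The parameter $c$ has mostly been studied for single-level problems. Dessouky et al. (1990) solved several due date problems in polynomial time for identical jobs on uniform machines. Hermelin et al. (2021) solved $1||\sum_jw_jU_j$ in polynomial time for fixed $c$, and Heeger and Hermelin (2024) proved it W[1]-hard with respect to $c$. Jansen et al. (2025) showed, under the Exponential Time Hypothesis (ETH), that bin packing needs time doubly exponential in the number of item sizes. Their bound requires multiplicities encoded in binary, since a list of $N$ items can be packed in $N^{O(c)}$ time. Regarding formulations, Fiorini et al. (2015) proved that linear programs for the cut polytope have exponential size. Cevallos et al. (2018) extended this to programs with few integer variables.

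We focus on the problem introduced by Schau et al. (2026a) and treated heuristically by Schau et al. (2026b). The leader selects $n$ out of $N$ jobs, and the follower schedules them on uniform machines with two speeds. Schau et al. (2026a) prove strong $\mathcal{NP}$-hardness by a reduction that places no bound on $c$. They give a Mixed Integer Programming (MIP) formulation with $O(N(n+m))$ variables. For $c=1$, they solve the follower's problem in polynomial time for any number $s$ of speeds. Their dynamic program and their branch-and-bound algorithm use this result to schedule a whole group of equal-size jobs in one step. We ask how much such grouping can achieve.

Our contributions are of two kinds. The first concerns formulations. Grouping reduces the number of integer variables for the follower's problem to $K=s2^c$ (Theorem 2.1). As long as the weights appear only in the objective function, no formulation of size subexponential in $K$ can go below $\Omega(K/\log K)$ in the worst case (Theorem 3.1). This holds for every $s\ge1$ and $c\ge2$, and in particular for identical machines and for two speeds.

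The second concerns algorithms:

- With arbitrary speeds and rational due dates, the polynomial case $c=1$ does not extend to $p_j\in\{1,2\}$ unless $\mathcal P=\mathcal{NP}$ (Theorem 4.1).
- Logarithmically many processing times suffice for strong $\mathcal{NP}$-hardness, both with two input speeds and unit weights, and with identical machines and general weights (Theorems 4.1 and 4.2). A doubly exponential dependence on $c$ is then unavoidable, unless all of $\mathcal{NP}$ can be solved in time $2^{|I|^{o(1)}}$, where $|I|$ is the input length.
- The leader's selection adds hardness of its own: the bilevel problem is W[1]-hard with respect to $c$ on one machine (Theorem 4.3).

None of these statements uses the ETH. Dhar et al. (2026) cite a preprint announcing its refutation, which we have not examined.

Section 2 gives the formulation and the construction behind the lower bounds. Section 3 bounds the number of integer variables from below. Section 4 contains the complexity results, and Section 5 concludes.

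## 2. Properties and modeling

We are given $N$ jobs. Job $J_j$ has a positive integer processing time $p_j$, a weight $w_j\ge0$ and a rational due date $d_j$. Machine $M_i$ has speed $V_i$ and processes $J_j$ in time $p_j/V_i$. We set $U_j=1$ if the completion time $C_j$ exceeds $d_j$, and $U_j=0$ otherwise.

A schedule of a set of jobs is *admissible* if it minimizes $\sum_jC_j$ for that set. The bilevel problem $Q|OPT\text{-}n|\sum_jC_j^F,\sum_jw_jU_j^L$ asks for $n$ jobs and an admissible schedule of them that minimize $\sum_jw_jU_j$. The follower's problem $Q||Lex(\sum_jC_j,\sum_jw_jU_j)$ is the case $n=N$, so its lower bounds also apply to the bilevel problem.

The distinct processing times are $q_1<\dots<q_c$, and the group $G_g$ contains the jobs of size $q_g$. There are $s$ distinct speeds, and $K=s2^c$. We write $[A]$ for 1 if statement $A$ holds and 0 otherwise.

### 2.1. Block structure

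We recall the positional argument of Conway et al. (1967), as used by Schau et al. (2026a). The $\ell$-th position from the end of $M_i$ has weight $\ell/V_i$, and positions of equal weight form a *block*. With $q_0=0$, a schedule without idle time satisfies
$$\sum_jC_j=\sum_{g=1}^c(q_g-q_{g-1})\,\Omega_g,$$
where $\Omega_g$ is the total weight of the positions held by $G_g\cup\dots\cup G_c$. All the $\Omega_g$ can be minimized at once. Hence such a schedule is admissible if and only if, for every $g$, the $\bar n_g$ selected jobs of $G_g\cup\dots\cup G_c$ hold $\bar n_g$ positions of smallest weight.

Let $\omega_g$ be the $\bar n_g$-th smallest positional weight, with $\omega_g=0$ if $\bar n_g=0$. A *pattern* consists of a speed $V$ and integers $\ell_1\ge\dots\ge\ell_c\ge0$ such that
$$\ell_g\in\{\lceil\omega_gV\rceil-1,\ \lfloor\omega_gV\rfloor\}\qquad(g=1,\dots,c).$$
It describes a machine of speed $V$ that processes its jobs by non-decreasing size, $\ell_g$ of them from $G_g\cup\dots\cup G_c$. There are at most $K$ patterns. A schedule is admissible exactly when every machine follows a pattern and, for every $g$, the values $\ell_g$ add up to $\bar n_g$.

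### 2.2. Mixed Integer Programming

Counting machine configurations and assigning the jobs by a matching is a standard technique. See arXiv:2612.24013 for a recent use with a lexicographic objective.

**Theorem 2.1.** *The follower's problem has a MIP formulation with at most $K$ integer variables and size polynomial in $N$ and $K$, in which the weights appear only in the objective function. The bilevel problem reduces to at most $(n+1)^{c-1}$ such programs.*

*Proof.* Fix $\bar n_1=n,\bar n_2,\dots,\bar n_c$. There are at most $(n+1)^{c-1}$ choices, and only one if $n=N$. A pattern $\pi$ determines the group and the completion time $C_{\pi,k}$ of its $k$-th job. Let the integer $y_\pi\ge0$ count the machines that follow $\pi$. For each job $J_j$ of the group required at $(\pi,k)$, introduce a continuous variable $z_{j,\pi,k}\ge0$. If $m_V$ machines have speed $V$, the constraints are
$$\sum_{\pi\text{ of speed }V}y_\pi=m_V,\qquad\sum_\pi\ell_g(\pi)\,y_\pi=\bar n_g,\qquad\sum_jz_{j,\pi,k}=y_\pi,\qquad\sum_{\pi,k}z_{j,\pi,k}\le1,$$
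for all $V$, $g$, $(\pi,k)$ and $j$, respectively. We minimize $\sum_jw_jU_j$, where $U_j=\sum_{\pi,k}[C_{\pi,k}>d_j]\,z_{j,\pi,k}$.

The first two families of constraints express admissibility. For a fixed integral $y$, the rest is a transportation problem, which has an integral optimum whenever it is feasible. ∎

**Remark.** Enumerating $y$ solves the bilevel problem in time $|I|^{O(K)}$. A MIP with $K$ integer variables can also be solved in time $f(K)$ times a polynomial in its length (Lenstra, 1983). So the follower's problem is fixed-parameter tractable with respect to $s+c$. The recent preprint arXiv:2612.22721 gives $f(K)=2^{O(K)}$.

### 2.3. Due dates as tests on the machines

When a block contains jobs of two sizes, the machines that receive the shorter ones get ahead of the others. We show that due dates can count the machines that are ahead by prescribed amounts, with a different amount for each speed.

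A *test system* has sizes $q_1<\dots<q_c$ with $c\ge2$, a class $v_i\in\{1,\dots,s\}$ for each of $m$ machines, and integers $r_1,\dots,r_{c-1}\in\{1,\dots,m\}$. An *allocation* is a matrix $x\in\{0,1\}^{m\times(c-1)}$ whose column $g$ sums to $r_g$. The *lead* of $M_i$ at stage $g$ is
$$\lambda_i^g=\sum_{h\le g}(q_{h+1}-q_h)\,x_{i,h},\qquad\text{so that }0\le\lambda_i^g\le q_{g+1}-q_1.$$

A *test* $T=(g,\theta,D)$ consists of a stage $g\le c-1$, a rational polynomial $\theta$ of degree at most 4, and an integer $0\le D\le m$. We require $|\theta(v)|<q_1$ for $v=1,\dots,s$. The *deficit* of the test is
$$\Delta_T(x)=D-\bigl|\{i:\lambda_i^g\ge\theta(v_i)\}\bigr|,$$
and $x$ *passes* $T$ if $\Delta_T(x)\le0$.

The system contains two lists of tests:

- The *mandatory* tests. An allocation that passes all of them is *feasible*.
- $L\ge0$ *probes*. A probe is a pair of tests of stage $c-1$ whose deficits lie in $\{0,1\}$ for every feasible $x$. We write $\xi_k(x)$ for the larger of the two deficits in probe $k$.

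Let $Z$ be an integer such that the coefficients of each polynomial $\theta$ have a common denominator at most $Z$.

**Theorem 2.2.** *From a test system one can build an unweighted instance with processing times $q_1,\dots,q_c$, at most $s$ speeds and disjoint job sets $\mathcal P_1,\dots,\mathcal P_L$ as follows. Call the jobs outside these sets ordinary, and let $E_k$ be the number of tardy jobs in $\mathcal P_1\cup\dots\cup\mathcal P_k$.*

*(i) If an admissible schedule has all ordinary jobs on time, then some feasible $x$ satisfies $E_k\ge k-1+\xi_k(x)$ for all $k$.*

*(ii) For every feasible $x$, some admissible schedule has all ordinary jobs on time and $E_k=k-1+\xi_k(x)$ for all $k$.*

*The number of jobs and all numerators and denominators are polynomial in $m,s,Z,q_c,L$. The construction takes time polynomial in these numbers and in the length of the system.*

*Proof.* **Machines and jobs.** Put
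$$B=10s^4Zq_c,\qquad V_i=\sum_{e=0}^4v_i^eB^{4-e},\qquad S=\sum_iV_i,\qquad\Lambda=3L+3.$$
Then $B^4\le V_i<2B^4$, and $S\ge10m$. With $r_c=0$, take $|G_1|=r_1$ and $|G_{g+1}|=\Lambda S-r_g+r_{g+1}$.

There are $(c-1)\Lambda S$ jobs, so an admissible schedule fills exactly the positions of weight at most $(c-1)\Lambda$. Let *stage* $g$ consist of the positions with weight in $((c-g-1)\Lambda,(c-g)\Lambda]$. It has $\Lambda V_i$ consecutive positions on $M_i$, and its $m$ first positions, one per machine, form a block.

We have $|G_1|+\dots+|G_g|=(g-1)\Lambda S+r_g$. So the admissible schedules are those in which, for every $g$, exactly $r_g$ of these first positions hold jobs of $G_g$ and the rest of stage $g$ holds jobs of $G_{g+1}$. Set $x_{i,g}=1$ if $M_i$ starts stage $g$ with a job of $G_g$. This defines an allocation, and every allocation arises in this way.

Let $t_g=\Lambda(q_2+\dots+q_g)$, with $t_1=0$. The $\ell$-th job of stage $g$ on $M_i$ completes at
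$$t_g+\frac{\ell q_{g+1}-\lambda_i^g}{V_i}\ \in\ (t_g,t_{g+1}].\tag{1}$$

**A date for each test.** Let $T=(g,\theta,D)$ and $q=q_{g+1}$. Write $-\theta(v)/q=\sum_e\alpha_ev^e$ and define
$$b_e=\lceil B\alpha_e\rceil\bmod B,\qquad\tau_T=\sum_{e=0}^4b_eB^{e-5}\in[0,1).$$
In $\tau_TB^{4-e}$, the digits of index above $e$ contribute an integer, and those of index below $e$ contribute less than $1/B$. So $\tau_TB^{4-e}$ is congruent modulo 1 to a number in $[\alpha_e,\alpha_e+2/B)$. Multiplying by $v_i^e$ and summing over $e$ gives integers $I_i$ such that
$$\tau_TV_i=I_i-\frac{\theta(v_i)}q+\varepsilon_i,\qquad0\le\varepsilon_i<\frac{10s^4}B\le\frac1{Zq}.$$
The number $(\lambda_i^g-\theta(v_i))/q$ lies in $(-1,1)$ and has denominator at most $Zq$. Adding $\varepsilon_i$ therefore does not change its floor, and
$$\left\lfloor\tau_TV_i+\lambda_i^g/q\right\rfloor=I_i-1+[\lambda_i^g\ge\theta(v_i)].\tag{2}$$
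The left side lies between $0$ and $V_i$.

Consider the date $t_g+(h+\tau_T)q$ for an integer $1\le h<\Lambda$. By (1), machine $M_i$ has then completed $hV_i+\lfloor\tau_TV_i+\lambda_i^g/q\rfloor$ jobs of stage $g$, including the first, and no job of a later stage. We sum (2) over the machines and subtract the $r_g$ jobs of $G_g$. The number of completed jobs of $G_{g+1}$ is then
$$hS+a_T-\Delta_T(x),\qquad\text{where }a_T=\sum_i(I_i-1)+D-r_g.\tag{3}$$
The integer $a_T$ does not depend on $x$. The range of (2), together with $|\Delta_T|\le m$ and $r_g\le m$, gives $-2m\le a_T\le S+m$.

**Due dates.** Give each occurrence of a test $T$ of stage $g$ a date $d_T$ and a demand $n_T$:

| Occurrence of $T$ | Date $d_T$ | Demand $n_T$ |
|---|---|---|
| mandatory | $t_g+(1+\tau_T)q_{g+1}$ | $S+a_T$ |
| in probe $k$ | $t_g+(2k+1+\tau_T)q_{g+1}$ | $(2k+1)S+a_T+k-1$ |

The bounds on $a_T$ give $1\le n_T\le\Lambda S-m\le|G_{g+1}|$. Number the jobs of each group from 1. Job $j$ of $G_{g+1}$ is due at the smallest $d_T$ among the tests of stage $g$ with $n_T\ge j$. All other jobs are due at $t_c$ and are never tardy.

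Let $N_0$ be the largest demand of a mandatory test of stage $c-1$, or 0 if there is none. Let $N_k$ be the larger demand in probe $k$. Since $S-3m\ge2$, both demands in probe $k$ are at least $N_{k-1}+2$. Define $\mathcal P_k$ as the jobs $N_{k-1}+1,\dots,N_k$ of $G_c$.

**Proof of (i).** Let $x$ be the allocation of the schedule. For every test $T$ of stage $g$, the jobs $1,\dots,n_T$ of $G_{g+1}$ are due by $d_T$.

If $T$ is mandatory, these jobs are ordinary. By (3), exactly $n_T-\Delta_T(x)$ jobs of the group are complete at $d_T$. Hence $\Delta_T(x)\le0$, and $x$ is feasible.

If $T$ belongs to probe $k$, only $n_T-(k-1)-\Delta_T(x)$ jobs of $G_c$ are complete at $d_T$. So at least $k-1+\Delta_T(x)$ of the jobs $1,\dots,n_T$ are tardy. These tardy jobs lie in $\mathcal P_1\cup\dots\cup\mathcal P_k$.

**Proof of (ii).** Put $e_0=0$ and $e_k=k-1+\xi_k(x)$, so that $0\le e_k-e_{k-1}\le2$. Set aside the first $e_k-e_{k-1}$ jobs of each $\mathcal P_k$. The allocation $x$ determines the positions of every group. Fill them by increasing completion time, first with the remaining jobs in index order and then with the jobs set aside.

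For a mandatory test $T$, none of the jobs $1,\dots,n_T$ is set aside. For a test $T$ of probe $k$, exactly $e_k\ge k-1+\Delta_T(x)$ of them are. In both cases (3) shows that the others complete by $d_T$. So only jobs set aside can be tardy, which gives $E_k\le e_k$. The proof of (i) gives $E_k\ge e_k$. ∎

**Remark.** The speeds are integers and the due dates are multiples of $B^{-5}$. Multiplying the processing times and due dates by $B^5$ makes all data integral and keeps them polynomially bounded.

### 2.4. Encoding colorings

The next result stores $\Theta(K)$ independent three-valued variables in the leads.

**Theorem 2.3.** *Consider the following two cases.*

*(A) $c=2$, $(q_1,q_2)=(1,2)$ and $m=s=3\nu$.*

*(B) $c\ge4$, $s\ge1$, $\nu=s2^{c-4}$ and $m=3\nu$. The variables $1,\dots,\nu$ are divided evenly among the classes.*

*In each case one can build, in time $K^{O(1)}$, a test system without probes whose feasible allocations are mapped onto $\{0,1,2\}^\nu$ by a map $x\mapsto\varphi_x$. The following tests of stage $c-1$ are available, with the stated behavior on feasible allocations.*

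*(i) For every variable $u$ and color $\alpha$, a test $T(u,\alpha)$ with deficit $[\varphi_x(u)=\alpha]$.*

*(ii) For all colors $\alpha,\alpha'$ and variables $u\ne u'$, of different classes in case (B), a test $T(u,\alpha;u',\alpha')$ that fails exactly when $\varphi_x(u)=\alpha$ and $\varphi_x(u')=\alpha'$.*

*With all these tests included, $Z$ and $q_c$ are $K^{O(1)}$.*

*Proof.* **Case (A).** Take one machine, forming its own class, for each pair $(u,\alpha)$. Put $r_1=2\nu$. Then exactly $\nu$ machines have lead 0, and the others have lead 1. For classes $a,b$, possibly equal, let
$$\theta(v)=\frac{1-2(v-a)^2(v-b)^2}{2s^4}.$$
This lies in $(0,1)$ on $\{a,b\}$ and in $(-1,0)$ on the other classes. A test with this polynomial counts all machines except those of $\{a,b\}$ with lead 0. For $a=b$ and $D=m$, its deficit indicates whether that machine has lead 0. For $a\ne b$ and $D=m-1$, it fails exactly when both machines have lead 0.

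Make the latter test mandatory for any two machines of the same variable. An allocation is then feasible if and only if every variable $u$ has exactly one machine $(u,\alpha)$ with lead 0. Set $\varphi_x(u)=\alpha$.

**Case (B).** Let $H=2^{c-4}$ and give every class $3H$ machines. Take $q_1=2^{c+1}s^5$ and $q_{g+1}=q_g+2^{g-1}$. Then $x_{i,1},\dots,x_{i,g}$ are the binary digits of $\lambda_i^g$.

For classes $a\ne b$ and integers $0\le y,y'<2^{c-1}$, consider the polynomials
$$y-2^c(v-a)^2\qquad\text{and}\qquad y+(y'-y)\frac{v-a}{b-a}-2^cs\,(v-a)^2(v-b)^2.$$
Both have absolute value below $q_1$ on $\{1,\dots,s\}$. The first equals $y$ at $a$ and is negative on the other classes. The second equals $y$ at $a$ and $y'$ at $b$, and is negative on the other classes. Machines with a negative threshold are always counted. By adjusting $D$, a test can therefore count the machines of one class with lead at least $y$, or add two such counts for two different classes.

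Identify the variables of a class with $h=0,\dots,H-1$. Call an allocation *regular for* $\varphi\in\{0,1,2\}^\nu$ if the final leads in each class are
$$2(h+\alpha H)+[\varphi(u)\ne\alpha],\qquad0\le h<H,\quad\alpha\in\{0,1,2\},\tag{4}$$
where $u$ is variable $h$ of the class. The column sums of a regular allocation are positive and do not depend on $\varphi$. We take them as $r_1,\dots,r_{c-1}$.

At stage $c-3$, the leads are the final leads modulo $2H$. In a regular allocation, each class then has every lead $2h$ once and every lead $2h+1$ twice, whatever $\varphi$ is. We impose the following mandatory tests on every class.

- For $1\le y<2H$, at least as many machines have $\lambda^{c-3}\ge y$ as in a regular allocation.
- For $1\le z<3H$, at least $3H-z$ machines have $\lambda^{c-1}\ge2z$.

Regular allocations pass all these tests with equality.

Conversely, let $x$ be feasible. The sums $\sum_i\lambda_i^{c-3}$ and $\sum_i\lfloor\lambda_i^{c-1}/2\rfloor$ are determined by the $r_g$, so they have their regular values. A sum of nonnegative integers equals the sum, over $y\ge1$, of the number of terms that are at least $y$. Hence all mandatory tests hold with equality, and no machine has $\lfloor\lambda^{c-1}/2\rfloor\ge3H$.

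By the second family of tests, $\lfloor\lambda^{c-1}/2\rfloor$ takes each value $0,\dots,3H-1$ once in each class. By the first family, exactly one of the three machines with values $h$, $h+H$ and $h+2H$ has an even lead. So $x$ is regular for a unique coloring $\varphi_x$.

Finally, let $z=h+\alpha H$. By (4), the number of machines in the class of $u$ with final lead at least $2z+1$ is $3H-z-[\varphi_x(u)=\alpha]$. Requiring this count to be at least $3H-z$ gives (i). Requiring the sum of two such counts, for $z$ and $z'$, to be at least $6H-z-z'-1$ gives (ii). ∎

## 3. A lower bound for MIP formulations

Fix the speeds, processing times and due dates of an instance of the follower's problem. A *formulation* consists of rational linear inequalities in any number of variables, some of them required to be integral, and of rational affine functions $U_1,\dots,U_N$ of these variables. For every weight vector $w\ge0$, the minimum of $\sum_jw_jU_j$ must equal the optimal value of the instance. The *size* is the number of inequalities.

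Thus the only restriction is that the weights enter through the objective function alone. This holds for the MIP of Schau et al. (2026a) and for that of Theorem 2.1. A formulation need not be efficiently computable.

The cut polytope $\mathrm{CUT}_\nu$ is the convex hull of the vectors $([\varphi(u)\ne\varphi(u')])_{u<u'}$ over all $\varphi\in\{0,1\}^\nu$. We use the following result of Cevallos et al. (2018).

> There is $\gamma_0>0$ with the following property. Suppose that $\mathrm{CUT}_\nu$ is the convex hull of an affine image of the mixed-integer solutions of a system of at most $2^{\gamma_0\nu}$ linear inequalities. Then the system has $\Omega(\nu/\log\nu)$ integer variables.

**Theorem 3.1.** *There are constants $\gamma>0$ and $K_0$ such that the following holds for all $s\ge1$ and $c\ge2$ with $K=s2^c\ge K_0$. There is an instance with at most $s$ speeds, at most $c$ processing times, at most $K$ machines and $K^{O(1)}$ jobs for which every formulation of size at most $2^{\gamma K}$ has at least $\gamma K/\log K$ integer variables.*

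*Proof.* If $c\ge4$, use case (B) of Theorem 2.3. Otherwise use case (A) with $\nu=\lfloor s/3\rfloor$. In both cases $\nu\ge\lfloor K/24\rfloor$ and $m\le K$.

Make all tests $T(u,2)$ mandatory, so that $\varphi_x$ ranges over $\{0,1\}^\nu$. For every pair $u<u'$ and all $\alpha,\alpha'\in\{0,1\}$, add the probe $\{T(u,\alpha),T(u',\alpha')\}$. There are $L=4\binom\nu2$ probes. We index them either by $k$ or by $(u,\alpha,u',\alpha')$. For every feasible $x$, exactly three of the four probes of a pair have value 1, and
$$\xi_{u,0,u',1}(x)+\xi_{u,1,u',0}(x)=2-[\varphi_x(u)\ne\varphi_x(u')].\tag{5}$$
Apply Theorem 2.2 to obtain the instance.

For $\beta\in\{1,2\}^L$, define weights $w^\beta$ as follows. The jobs of $\mathcal P_k$ get weight $\beta_k+\dots+\beta_L$, and the ordinary jobs get weight $2L^2+1$. A schedule with all ordinary jobs on time costs $\sum_k\beta_kE_k$. The schedules of Theorem 2.2(ii) cost at most $2L^2$, so no optimal schedule has a tardy ordinary job. By Theorem 2.2, the optimal value is therefore
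$$\min_{x\text{ feasible}}\ \sum_k\beta_k\bigl(k-1+\xi_k(x)\bigr).\tag{6}$$
Moreover, every optimal schedule satisfies $E_k=k-1+\xi_k(x)$ for all $k$, for some feasible $x$.

Now take $\beta=(1,\dots,1)$. Write $w^*$ for the resulting weights and $f^*$ for the optimal value. Since $\sum_k\xi_k(x)=3L/4$, every feasible $x$ attains the minimum in (6). Let $F$ be the convex hull of the tardiness vectors of the optimal schedules. Each $E_k$ is linear in the tardiness vector. Substituting $E_k-(k-1)$ for $\xi_k$ in (5) thus gives an affine map from $F$ onto $\mathrm{CUT}_\nu$.

Consider any formulation, and let $R$ be the convex hull of the vectors $U$ of its mixed-integer solutions. It is a polyhedron, because the mixed-integer hull of a rational polyhedron is one (Meyer, 1974). Let $P$ be the convex hull of the tardiness vectors of all admissible schedules. Every $w\ge0$ has the same minimum on $R$ and on $P$, so
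$$R+\mathbb R_+^N=P+\mathbb R_+^N.$$
All entries of $w^*$ are positive. Hence its minimizers on this set are both its minimizers on $R$ and its minimizers on $P$, and they form $F$.

Add the inequality $w^*\cdot U\le f^*$ to the formulation. The reverse inequality is valid for $R$, so the vectors $U$ of the remaining mixed-integer solutions have convex hull $F$. Composing with the affine map above describes $\mathrm{CUT}_\nu$ with one more inequality and the same integer variables. The result of Cevallos et al. completes the proof, since $\nu=\Theta(K)$. ∎

**Corollary 3.1.1.** *For these instances, the smallest formulation without integer variables has size $2^{\Theta(s2^c)}$.*

*Proof.* The lower bound is contained in Theorem 3.1. In the MIP of Theorem 2.1, the vector $y$ takes at most $\binom{m+K}K\le4^K$ values, and each leaves a polytope of size $K^{O(1)}$. The convex hull of a union of polytopes has an extended formulation of size linear in their total size (Balas, 1998). ∎

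## 4. Complexity results

### 4.1. The follower's problem

**Theorem 4.1.** *Deciding whether some admissible schedule has no tardy job is $\mathcal{NP}$-complete in the strong sense in each of the following cases.*

*(i) All processing times are 1 or 2, the speeds are arbitrary and the due dates are rational.*

*(ii) There are two speeds, given in the input, and $c\le\log_2m+2$.*

*In both cases $Q||Lex(\sum_jC_j,\sum_jU_j)$ is therefore $\mathcal{NP}$-hard in the strong sense.*

*Proof.* Membership in $\mathcal{NP}$ is clear. We reduce from the following $\mathcal{NP}$-complete problem (Garey et al., 1976).

`3-Coloring (3-COL)`

*Data:* A graph with $\mu$ vertices.

*Question:* Can its vertices be colored with $0,1,2$ so that adjacent vertices get different colors?

For (i), use case (A) of Theorem 2.3 with one variable per vertex. Make $T(u,\alpha;u',\alpha)$ mandatory for every edge $uu'$ and every color $\alpha$.

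For (ii), use case (B) with $s=2$ and $c=4+\lceil\log_2\mu\rceil$. Then $m=3\cdot2^{c-3}$, so $c\le\log_2m+2$. Give every vertex $u$ a variable $u_1$ in class 1 and a variable $u_2$ in class 2. Make $T(u_1,\alpha;u_2,\alpha')$ mandatory for all $\alpha\ne\alpha'$, so that the two variables get the same color. Also make $T(u_1,\alpha;u'_2,\alpha)$ mandatory for every edge $uu'$ and every color $\alpha$.

In both cases a feasible allocation exists if and only if the graph is 3-colorable. Apply Theorem 2.2 with $L=0$, so that all jobs are ordinary. Since $K=O(\mu)$, the number of jobs and all data are polynomial in $\mu$. ∎

With weights, one speed is enough.

**Theorem 4.2.** *The $P||Lex(\sum_jC_j,\sum_jw_jU_j)$ problem is $\mathcal{NP}$-hard in the strong sense even if $c\le\log_2m+3$.*

*Proof.* Finding a maximum cut in an unweighted graph with $\mu$ vertices is $\mathcal{NP}$-hard (Garey et al., 1976). Take the instance in the proof of Theorem 3.1 with $s=1$ and $c=4+\lceil\log_2\mu\rceil$, so that $m=3\cdot2^{c-4}$. Identify the vertices with $\mu$ of the variables. Put $\beta_k=2$ for the two probes in (5) of every edge, and $\beta_k=1$ for all other probes. By (5) and (6), the optimal value for $w^\beta$ is a known constant minus the size of a maximum cut. All data are polynomial in $\mu$. ∎

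For fixed $s$, Section 2.2 gives running time $|I|^{O(2^c)}$. The exponent cannot be made subexponential in $c$, under the following assumption.

**Corollary 4.2.1.** *Assume that some problem in $\mathcal{NP}$ cannot be solved in time $2^{|I|^{o(1)}}$. Then the follower's problem cannot be solved in time $|I|^{2^{o(c)}}$, either with two input speeds and unit weights, or with identical machines and general weights.*

*Proof.* In Theorems 4.1(ii) and 4.2 we have $2^c=O(\mu)$ and $|I|=\mu^{O(1)}$. Such an algorithm would solve an $\mathcal{NP}$-hard problem in time $2^{\mu^{o(1)}}$, and polynomial reductions preserve bounds of this form. ∎

### 4.2. The bilevel problem

Theorem 2.1 enumerates how many jobs the leader takes from each group. We now show that the resulting factor $(n+1)^{c-1}$ cannot be replaced by $f(c)|I|^{O(1)}$ unless FPT = W[1].

Two devices come from Heeger and Hermelin (2024): encoding an integer by the numbers of jobs of two sizes, and reading it with equal-size jobs of decreasing weights. Their theorem does not apply directly, because here tardy jobs keep their place in the order of sizes and delay the longer jobs.

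**Theorem 4.3.** *The $1|OPT\text{-}n|\sum_jC_j^F,\sum_jw_jU_j^L$ problem, with data encoded in binary, is W[1]-hard with respect to $c$.*

*Proof.* We use an intermediate problem with parameter $k$.

`List Equation (LE)`

*Data:* Nonempty sets $Y_1,\dots,Y_k\subseteq\{0,\dots,M\}$, with $M\ge1$ in unary and $Y_k=\{0\}$, integers $a_1,\dots,a_k\ge0$, and an integer $A$.

*Question:* Are there $y_i\in Y_i$ such that $\sum_ia_iy_i=A$?

**LE is W[1]-hard.** Finding a clique of size $\kappa$ in a graph on $\{0,\dots,\mu-1\}$ is W[1]-hard (Downey and Fellows, 1995). Take variables $y_1,\dots,y_\kappa$ ranging over the vertices. For $a<b$, take a variable $y_{ab}$ ranging over the numbers $\mu u+u'$ with $u$ adjacent to $u'$.

A clique exists if and only if all equations $\mu y_a+y_b-y_{ab}=0$ can be satisfied together. Their left sides have absolute value below $M=\mu^2$. Multiplying them by distinct powers of $M$ and adding therefore gives one equivalent equation. Replace $y$ by $M-y$ wherever its coefficient is negative, and append a variable with list $\{0\}$. This is an instance of LE with $k=O(\kappa^2)$.

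**A change of variables.** Put $e_i=a_i+\dots+a_k$ and $E=A+M\sum_iia_i$. Substituting $x_1+\dots+x_i=iM+y_i$ shows that LE asks for $x_i\in\{0,\dots,2M\}$ with
$$x_1+\dots+x_i\in iM+Y_i\quad(i=1,\dots,k),\qquad\sum_ie_ix_i=E.\tag{7}$$
Let $\Gamma=1+2M\sum_ie_i$. We may assume $0\le E<\Gamma$, since otherwise the answer is no.

**The instance.** For each $i$, create sets $\mathcal A_i$ and $\mathcal B_i$ of $2M$ jobs each, and a set $\mathcal T_i$ of jobs numbered $0,\dots,|Y_i|$. Add one job $J^*$. With $N$ jobs in total, put $n=N-2kM$ and $R=N+1$. Define
$$X_i=\Bigl\{2M\sum_{h\le i}R^{2h-1}+iM+y:\ y\in Y_i\Bigr\},\qquad b_i=\sum_{h<i}|\mathcal T_h|\,R^{2h}.$$
List $X_i$ as $\rho_{i,1}>\dots>\rho_{i,|Y_i|}$, and set $\rho_{i,0}=R^{2i}$ and $\rho_{i,|Y_i|+1}=-1$. Note that $\rho_{i,0}>\rho_{i,1}$. Each processing time has the form $\Gamma\bar p+e$, as given below.

| Job | $\bar p$ | $e$ | Due date | Weight |
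|---|---|---|---|---|
| in $\mathcal A_i$ | $R^{2i-1}$ | $0$ | $0$ | $W-(k-i+1)\Gamma\bar p$ |
| in $\mathcal B_i$ | $R^{2i-1}+1$ | $e_i$ | $0$ | $W-(k-i+1)\Gamma\bar p-e_i$ |
| $j$ of $\mathcal T_i$ | $R^{2i}$ | $0$ | $\Gamma\bigl(b_i+(j+1)R^{2i}+\rho_{i,j+1}+1\bigr)-1$ | $\Gamma\rho_{i,j}$ |
| $J^*$ | $R^{2k+1}$ | $0$ | $\Gamma\bigl(b_{k+1}+\rho_{k,1}+R^{2k+1}\bigr)+E$ | $\Gamma$ |

Here $W$ is one more than the sum, over all jobs, of the amounts subtracted from $W$. There are $3k+1$ processing times, and the instance has polynomial length. The follower processes the sets in the order $\mathcal A_1,\mathcal B_1,\mathcal T_1,\mathcal A_2,\dots,\mathcal T_k,J^*$. We claim that (7) is solvable if and only if the optimal value is at most $2kMW-E$.

**The cost of a selection.** The leader must select at least $2kM$ jobs from the sets $\mathcal A_i$ and $\mathcal B_i$, and these jobs are always tardy. Selecting more of them costs more than $2kMW$. So we consider only selections with exactly $2kM$ of them and all the other jobs.

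Let $x_i$ and $n_i$ be the numbers of jobs selected from $\mathcal B_i$ and from $\mathcal A_i\cup\mathcal B_i$, respectively. Put
$$u_i=\sum_{h\le i}n_hR^{2h-1}+(x_1+\dots+x_i),\qquad\Phi=\sum_ie_ix_i.$$
Then $0\le\Phi<\Gamma$. The expression for $u_i$ is its expansion in base $R$, so $0\le u_i<R^{2i}$.

The $\ell$-th processed job of $\mathcal T_i$ completes at $\Gamma(b_i+u_i+\ell R^{2i})$ plus an integer in $[0,\Gamma-1]$. Hence job $j$ of $\mathcal T_i$ is on time in places $\ell\le j$ and tardy in places $\ell\ge j+2$. In place $j+1$ it is on time if and only if $u_i\le\rho_{i,j+1}$.

Let $j^*$ satisfy $\rho_{i,j^*+1}<u_i\le\rho_{i,j^*}$, and write $\hat u_i=\rho_{i,j^*}$. The jobs $0,\dots,j^*$ can be on time only in the first $j^*$ places. So one of them is tardy, at a cost of at least $\Gamma\hat u_i$. Processing $j^*$ last and the others in index order attains this cost.

The selected jobs of the sets $\mathcal A_i$ and $\mathcal B_i$ weigh $2kMW-\Gamma\sum_iu_i-\Phi$ in total. The selection therefore costs
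$$2kMW-\Phi+\Gamma\Bigl([J^*\text{ is tardy}]+\sum_i(\hat u_i-u_i)\Bigr).$$
This is at most $2kMW-E$ if and only if $u_i\in X_i$ for all $i$, job $J^*$ is on time, and $\Phi\ge E$.

Comparing digits in base $R$, the first condition says that $n_i=2M$ and $x_1+\dots+x_i\in iM+Y_i$ for all $i$. When it holds, $u_k=\rho_{k,1}$, so $J^*$ is on time if and only if $\Phi\le E$. Thus a selection within the bound yields a solution of (7). Conversely, given a solution of (7), selecting $x_i$ jobs of $\mathcal B_i$ and $2M-x_i$ jobs of $\mathcal A_i$ meets the bound. ∎

### 4.3. A related single-level scheduling problem

Dessouky et al. (1990) minimize the maximum lateness of identical jobs on uniform machines in polynomial time. Our construction also limits this classical result.

**Theorem 4.4.** *The $Q|p_j\in\{1,2\}|L_{\max}$ problem with rational due dates is $\mathcal{NP}$-hard in the strong sense.*

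*Proof.* Take the instance of Theorem 4.1(i) and change the due date of the jobs of size 1 to $B^{-4}$. Since $B^4\le V_i<2B^4$, such a job is on time in a schedule without idle time exactly when it is first on its machine.

If the graph is 3-colorable, the schedule of Theorem 2.2(ii) still meets all due dates. Conversely, take any schedule with $L_{\max}\le0$, admissible or not, and remove its idle time. The jobs of size 1 are first on distinct machines, which defines an allocation $x$. The $\ell$-th job of $M_i$, if there is one, completes at the time given by (1). Hence (3) is an upper bound on the number of jobs of size 2 completed by $d_T$. So $x$ passes every mandatory test, and the graph is 3-colorable. ∎

## 5. Conclusion

We have measured what grouping equal-size jobs can achieve for the problem of Schau et al. (2026a). For the follower's problem it reduces the number of integer variables to $s2^c$. This is optimal up to a logarithmic factor among formulations of subexponential size whose constraints do not depend on the weights. With arbitrary speeds, a second processing time already makes the problem strongly $\mathcal{NP}$-hard. With two speeds, logarithmically many processing times do. The leader's selection is a separate source of difficulty, present on a single machine.

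Three questions remain for future research. The first is whether the factor $\log K$ between Theorems 2.1 and 3.1 can be removed. The second is whether Theorem 4.1(ii) holds for a fixed speed ratio, since our reduction chooses two speeds close to each other. The third is how fast the exponent of $N$ must grow with $c$ in the bilevel problem. Theorem 4.3 shows only that it cannot stay bounded unless FPT = W[1].

## References

- arXiv:2612.22721 (2026). Integer programming in deterministic singly exponential time.
- arXiv:2612.24013 (2026). Approximation schemes for bi-criteria scheduling on identical parallel machines with additive assignment costs.
- Balas, E. (1998). Disjunctive programming: properties of the convex hull of feasible points. *Discrete Applied Mathematics* 89, 3–44.
- Cevallos, A., Weltge, S., Zenklusen, R. (2018). Lifting linear extension complexity bounds to the mixed-integer setting. *Proceedings of SODA 2018*.
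- Conway, R.W., Maxwell, W.L., Miller, L.W. (1967). *Theory of Scheduling*. Addison-Wesley.
- Dessouky, M.I., Lageweg, B.J., Lenstra, J.K., van de Velde, S.L. (1990). Scheduling identical jobs on uniform parallel machines. *Statistica Neerlandica* 44, 115–123.
- Dhar, A., Randolph, T., Węgrzycki, K. (2026). Integer programming with polyhedral constraints on the image. arXiv:2611.17311.
- Downey, R.G., Fellows, M.R. (1995). Fixed-parameter tractability and completeness II: on completeness for W[1]. *Theoretical Computer Science* 141, 109–131.
- Fiorini, S., Massar, S., Pokutta, S., Tiwary, H.R., de Wolf, R. (2015). Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM* 62(2).
- Garey, M.R., Johnson, D.S., Stockmeyer, L. (1976). Some simplified NP-complete graph problems. *Theoretical Computer Science* 1, 237–267.
- Heeger, K., Hermelin, D. (2024). Minimizing the weighted number of tardy jobs is W[1]-hard. arXiv:2401.01740.
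- Hermelin, D., Karhi, S., Pinedo, M., Shabtay, D. (2021). New algorithms for minimizing the weighted number of tardy jobs on a single machine. *Annals of Operations Research* 298.
- Jansen, K., Ohnesorge, F., Pirotton, L. (2025). A tight double-exponential lower bound for high-multiplicity bin packing. arXiv:2512.02691.
- Kis, T., Kovács, A. (2012). On bilevel machine scheduling problems. *OR Spectrum* 34, 43–68.
- Lenstra, H.W., Jr. (1983). Integer programming with a fixed number of variables. *Mathematics of Operations Research* 8, 538–548.
- Meyer, R.R. (1974). On the existence of optimal solutions to integer and mixed-integer programming problems. *Mathematical Programming* 7, 223–235.
- Schau, Q., Ploton, O., T'kindt, V., Hoogeveen, H., Della Croce, F., Hoogeveen, J. (2026a). Solution of a bilevel optimistic scheduling problem on parallel machines. arXiv:2603.05107.
- Schau, Q., Della Croce, F., Ploton, O., T'kindt, V. (2026b). Heuristic approaches for solving a bilevel optimistic scheduling problem on parallel machines. arXiv:2605.19760.
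- T'kindt, V., Della Croce, F., Agnetis, A. (2024). Single machine adversarial bilevel scheduling problems. *European Journal of Operational Research* 315, 63–72.
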